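\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\renewcommand{\phi}{\varphi}
\newcommand{\Ks}{K^{\#}}
\newcommand{\gnn}{\mathcal{A}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\PSPACE}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\Realize}{\mathsf{realize}}

\title{A Short Proof that Reasoning about Aggregate-Combine\\ Graph Neural Networks is \PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The modal logic $\Ks$ compares numbers of successors by linear inequalities. Nunn, S\"alzer, Schwarzentruber and Troquard proved that it captures a class of graph neural networks (GNNs) and that its satisfiability problem is \PSPACE-complete. We give a short, self-contained proof. Our algorithm keeps one integer vector per recursive call, and either subtracts the contribution of a successor from it or halves it. Its correctness needs no bound on the number of successors and no result on integer programming. It also works for formulas that share arithmetic expressions, which the original theorem excludes.
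\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) classify the vertices of a graph by passing messages along its edges. To trust such a classifier, one would like to check it against a specification on all graphs at once. Building on Barcel\'o et al.~\cite{barcelo}, Nunn et al.~\cite{nunn} made this possible for GNNs with sum aggregation, integer parameters and truncated ReLU. They translate these networks into a modal logic $\Ks$, and prove that satisfiability in $\Ks$ is \PSPACE-complete.

The difficult part is the upper bound. The successors of a vertex come in exponentially many types, and their multiplicities must solve a system of linear inequalities. The proofs known to us first show that a solvable system has a \emph{small} solution, and then search for one. In \cite{nunn}, this step lies inside a theorem of Demri and Lugiez~\cite{demri}, which is reached after two reductions. The later tableau proof~\cite{notes} uses solutions that are both small and sparse.

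We show that the step can be skipped. An algorithm can guess the multiplicities one binary digit at a time and remember only the carry. The carry has polynomially many bits, however large the multiplicities are. This is the classical idea behind automata for linear inequalities~\cite{buchi,boudet}. Our contribution is to use it inside a modal satisfiability algorithm, where it replaces all the integer programming by a one-paragraph induction (Lemma~\ref{lem:halving}).

\paragraph{Overview of the Main Contributions.}
We prove that satisfiability in $\Ks$ is \PSPACE-complete, with constants in binary and formulas given as arbitrary directed acyclic graphs (Theorem~\ref{thm:main}). Only two outside results are used:
\begin{itemize}
\item a language is in \PSPACE{} if it is accepted by a nondeterministic machine whose runs, halting or not, all stay within polynomial space~\cite{savitch};
\item deciding the truth of a closed prenex quantified Boolean formula is \PSPACE-hard~\cite{stockmeyer}.
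\end{itemize}
For completeness we include the two translations of \cite{nunn} between formulas and GNNs (Theorems~\ref{thm:togNN} and~\ref{thm:tologic}). We then recover the complexity of their four verification problems (Corollary~\ref{cor:gnn}).

\begin{example}\label{ex:intro}
Suppose that a vertex needs at least five $p$-successors, and at least twice as many $q$-successors as $p$-successors. In vector form, $(\#p,\ \#q-2\#p)\geq(5,0)$. We regard $(5,0)$ as a demand. A successor satisfying only $p$ contributes $(1,-2)$, and one satisfying only $q$ contributes $(0,1)$. We may subtract a contribution from the demand. We may also halve the demand, on the understanding that every later successor is taken twice as often:
\[
(5,0)\xrightarrow{p}(4,2)\xrightarrow{\div2}(2,1)\xrightarrow{q}(2,0)\xrightarrow{\div2}(1,0)\xrightarrow{p}(0,2)\xrightarrow{\div2}(0,1)\xrightarrow{q}(0,0).
\]
So the demand is met by $1+4$ successors of the first kind and $2+8$ of the second. Checking the sequence does not require keeping these totals.
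\end{example}

\paragraph{Outline.}
Sections~\ref{sec:gnn} and~\ref{sec:logic} fix the definitions, and Section~\ref{sec:corr} gives the translations. The new proof is in Section~\ref{sec:complexity}, which depends only on Section~\ref{sec:logic}. Section~\ref{sec:reasoning} applies it to GNNs. Section~\ref{sec:related} compares it with earlier proofs, and Section~\ref{sec:conclusion} discusses its limits.

\section{Background on GNNs}\label{sec:gnn}

A \emph{graph} $G$ is finite and directed, and each of its vertices is labeled with a valuation of the atomic propositions. We denote by $E(u)$ the set of successors of a vertex $u$. A \emph{pointed graph} is a pair $(G,u)$ with $u$ a vertex of $G$. All integers are written in binary. The truncated ReLU $\sigma(z)=\max(0,\min(1,z))$ acts on vectors coordinatewise.

\begin{definition}
A \emph{GNN} $\gnn$ over $p_1,\dots,p_m$ consists of layers $(C_h,A_h,b_h)$ for $1\leq h\leq L$ and a vector $a$. Here $C_h,A_h$ are integer matrices and $b_h,a$ are integer vectors, of matching dimensions. The state $x_0(u)\in\{0,1\}^m$ lists the values of $p_1,\dots,p_m$ at $u$, and
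\[
x_h(u)=\sigma\Big(x_{h-1}(u)\,C_h+\sum_{v\in E(u)}x_{h-1}(v)\,A_h+b_h\Big).
\]
The class $\sem{\gnn}$ consists of the pointed graphs $(G,u)$ with $a\cdot x_L(u)\geq1$.
\end{definition}

For an integer $z$, the value $\sigma(z)$ is $1$ if $z\geq1$ and $0$ otherwise. Hence every state is a vector of bits.

\section{The Logic $\Ks$}\label{sec:logic}

\subsection{Syntax}

Formulas $\phi$ and expressions $\xi$ are built from propositions $p$ and integers $c$ by
\[
\phi::=p\mid\neg\phi\mid\phi\lor\phi\mid\xi\geq0,
\qquad
\xi::=c\mid1_\phi\mid\#\phi\mid\xi+\xi\mid c\times\xi .
\]
Other connectives and comparisons are abbreviations, as are $\Diamond\phi:=(\#\phi\geq1)$ and $\Box\phi:=\neg\Diamond\neg\phi$. A formula is given as a directed acyclic graph (DAG), whose length in bits is $|\phi|$. In \cite{nunn}, only formula nodes may be shared. We allow any node to be shared.

\subsection{Semantics}

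At a vertex $u$, the expression $1_\phi$ has value $1$ if $\phi$ holds at $u$, and $0$ otherwise. The expression $\#\phi$ counts the vertices of $E(u)$ at which $\phi$ holds. Propositions are read from the label of $u$, and the remaining symbols have their usual meaning. We write $\sem\phi$ for the class of pointed graphs $(G,u)$ such that $\phi$ holds at $u$. The \emph{satisfiability problem} asks whether $\sem\phi\neq\emptyset$.

We shall build models in just one way.

\begin{fact}\label{fact:root}
Take the disjoint union of pointed graphs $(G_1,v_1),\dots,(G_k,v_k)$, where $k\geq0$. Add a new root, with any label and with successors $v_1,\dots,v_k$. Then every old vertex satisfies the same formulas as before.
\end{fact}

This follows by induction on formulas, because old vertices keep their labels and their successors.

\subsection{Threshold Form}

It is convenient to treat Boolean connectives as inequalities too.

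\begin{lemma}\label{lem:form}
Given $\phi$, one can compute in polynomial time a list $\phi_1,\dots,\phi_n=\phi$ of its subformulas and integers $C_{kj},A_{kj},b_j$ with the following properties. The list starts with the distinct propositions $p_1,\dots,p_m$ of $\phi$, and each $\phi_j$ with $j>m$ is equivalent to
\begin{equation}\label{eq:form}
b_j+\sum_{k<j}C_{kj}\,1_{\phi_k}+\sum_{k<j}A_{kj}\,\#\phi_k\ \geq\ 1 .
\end{equation}
\end{lemma}

\begin{proof}
List the propositions and then the other formula nodes, descendants first. Write $\neg\phi_k$ as $1-1_{\phi_k}\geq1$, write $\phi_k\lor\phi_l$ as $1_{\phi_k}+1_{\phi_l}\geq1$, and write $\xi\geq0$ as $1+\xi\geq1$. Then expand the expression nodes, descendants first, into linear combinations of $1$, the $1_{\phi_k}$ and the $\#\phi_k$. By induction, the coefficients of the $h$-th node have absolute value at most $2^{h|\phi|}$. Since $h\leq|\phi|$, they have polynomially many bits.
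\end{proof}

\section{Correspondence}\label{sec:corr}

Both constructions in this section are from \cite{nunn}. The first extends a construction in \cite{barcelo}.

\subsection{From Logic to GNNs}

\begin{theorem}\label{thm:togNN}
A formula $\phi$ can be turned in polynomial time into a GNN $\gnn_\phi$ with $\sem{\gnn_\phi}=\sem\phi$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:form}. Complete the coefficients to $n\times n$ matrices $C,A$ and a vector $b$ by setting $C_{jj}=1$ for $j\leq m$ and all other missing entries to $0$. The first layer pads $x_0(u)$ with zeros to length $n$. It is followed by $n-m$ copies of the layer $(C,A,b)$. By \eqref{eq:form} and induction on $h$, after $h$ copies the first $m+h$ coordinates at every vertex are the truth values of $\phi_1,\dots,\phi_{m+h}$. Take $a=(0,\dots,0,1)$.
\end{proof}

\subsection{From GNNs to Logic}

\begin{theorem}\label{thm:tologic}
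A GNN $\gnn$ can be turned in polynomial time into a formula $\phi_\gnn$ with $\sem{\phi_\gnn}=\sem\gnn$, in whose DAG only formula nodes are shared.
\end{theorem}

\begin{proof}
Put $\psi_{0,j}:=p_j$ and, for $1\leq h\leq L$,
\[
\psi_{h,j}:=\Big((b_h)_j+\sum_k(C_h)_{kj}\times1_{\psi_{h-1,k}}+\sum_k(A_h)_{kj}\times\#\psi_{h-1,k}\geq1\Big).
\]
By induction on $h$, the bit $x_h(u)_j$ is the truth value of $\psi_{h,j}$ at $u$. So we take $\phi_\gnn:=(\sum_j a_j\times1_{\psi_{L,j}}\geq1)$. If each $\psi_{h,j}$ is stored once, the DAG has a constant number of nodes per parameter of $\gnn$.
\end{proof}

\section{Complexity of the Logic}\label{sec:complexity}

The lower bound already holds for basic modal logic. We recall a version of Ladner's reduction~\cite{ladner}.

\begin{proposition}\label{prop:hard}
Satisfiability in $\Ks$ is \PSPACE-hard, even for formulas given as trees.
\end{proposition}

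\begin{proof}
Given a quantified Boolean formula $Q_1p_1\dots Q_kp_k\,\theta$, put $\psi_k:=\theta$ and
\[
\psi_{i-1}:=\Box\psi_i\land(\Diamond p_i\circ_i\Diamond\neg p_i)\land\bigwedge_{j<i}\big((p_j\to\Box p_j)\land(\neg p_j\to\Box\neg p_j)\big),
\]
where $\circ_i$ is $\land$ if $Q_i=\forall$ and $\lor$ if $Q_i=\exists$. The tree of $\psi_0$ can be built in polynomial time. We claim that, for each valuation $\alpha$ of $p_1,\dots,p_i$, the formula $\psi_i$ is satisfiable at a vertex agreeing with $\alpha$ iff $Q_{i+1}p_{i+1}\dots Q_kp_k\,\theta$ is true under $\alpha$. The case $i=0$ proves the proposition.

The claim is clear for $i=k$. Assume it for $i$, and let $\alpha$ be a valuation of $p_1,\dots,p_{i-1}$. If $\psi_{i-1}$ holds at a vertex agreeing with $\alpha$, then all successors agree with $\alpha$ and satisfy $\psi_i$. At least one value of $p_i$ occurs among them, and both occur if $Q_i=\forall$. Hence $Q_ip_i\dots Q_kp_k\,\theta$ is true under $\alpha$. Conversely, if it is true, take models of $\psi_i$ for the one or two extensions of $\alpha$ that witness this. Join them under a root labeled by $\alpha$. By Fact~\ref{fact:root}, the root satisfies $\psi_{i-1}$.
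\end{proof}

For the upper bound we proceed in three steps.
\begin{enumerate}
\item We express what a vertex needs from its successors as one vector inequality (Lemma~\ref{lem:types}).
\item We solve such inequalities by subtracting and halving (Lemma~\ref{lem:halving}).
\item We combine the two lemmas in a recursive procedure.
\end{enumerate}

\begin{proposition}\label{prop:upper}
Satisfiability in $\Ks$ is in \PSPACE.
\end{proposition}

Inequalities and ceilings of vectors are taken coordinatewise, and $\|\cdot\|$ is the maximum norm. A set $W$ of integer vectors \emph{covers} a vector $r$ if some finite sum of elements of $W$ is $\geq r$. The sum may repeat elements, and it may be empty.

Fix $\phi$ and apply Lemma~\ref{lem:form}. For $0\leq i\leq n$, let $\tau_i(u)\in\{0,1\}^i$ list the truth values of $\phi_1,\dots,\phi_i$ at $u$. A word $t\in\{0,1\}^i$ is \emph{realizable} if $t=\tau_i(u)$ for some pointed graph $(G,u)$. Every word of length at most $m$ is realizable, and $\phi$ is satisfiable iff some word of length $n$ ending in $1$ is realizable.

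Let $t\in\{0,1\}^i$ with $i>m$, and let $s\in\{0,1\}^{i-1}$. We define the \emph{demand} $d_t$ and the \emph{contribution} $w_t(s)$ as integer vectors with coordinates $j=m+1,\dots,i$. Put
\[
c_j:=b_j+\sum_{k<j}C_{kj}t_k,
\qquad
a_j(s):=\sum_{k<j}A_{kj}s_k,
\qquad
\big((d_t)_j,\ w_t(s)_j\big):=
\begin{cases}
(1-c_j,\ a_j(s))&\text{if }t_j=1,\\
(c_j,\ -a_j(s))&\text{if }t_j=0.
\end{cases}
\]
Finally, let $W_t:=\{w_t(s)\mid s\in\{0,1\}^{i-1}\text{ is realizable}\}$.

\begin{lemma}\label{lem:types}
A word $t$ of length $i>m$ is realizable iff $W_t$ covers $d_t$.
\end{lemma}

\begin{proof}
Let $u$ be a vertex whose label agrees with $t$ on $p_1,\dots,p_m$. We claim that
\begin{equation}\label{eq:local}
\tau_i(u)=t\quad\text{iff}\quad\sum_{v\in E(u)}w_t(\tau_{i-1}(v))\geq d_t .
\end{equation}
Coordinate $j$ of the inequality says that the integer $c_j+\sum_{v\in E(u)}a_j(\tau_{i-1}(v))$ is at least $1$ if $t_j=1$, and at most $0$ if $t_j=0$. Suppose that $t$ and $\tau_i(u)$ agree before position $j$. Then this integer is the left side of \eqref{eq:form} at $u$, so coordinate $j$ holds iff they also agree at position $j$. Thus all coordinates hold when $\tau_i(u)=t$, and otherwise the inequality fails at the first position where the two words differ. This proves \eqref{eq:local}.

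If $t$ is realizable, \eqref{eq:local} shows that $W_t$ covers $d_t$. Conversely, suppose that $w_t(s^1)+\dots+w_t(s^k)\geq d_t$ with each $s^l$ realizable. Join pointed graphs realizing $s^1,\dots,s^k$ under a root labeled according to $t$. By Fact~\ref{fact:root} and \eqref{eq:local}, the root realizes $t$.
\end{proof}

The next lemma says that the method of Example~\ref{ex:intro} always works, and never needs large vectors. Given $W$, a \emph{move} replaces an integer vector $r$ either by $r-w$ for some $w\in W$, or by $\lceil r/2\rceil$.

\begin{lemma}\label{lem:halving}
Let $W$ be a finite set of integer vectors, $r$ an integer vector, and $B$ an integer with $\|r\|\leq B$ and $\sum_{w\in W}\|w\|\leq B$. Then $W$ covers $r$ iff some sequence of moves leads from $r$ to a vector $\leq0$ and visits only vectors of norm at most $2B$.
\end{lemma}

\begin{proof}
($\Leftarrow$) Follow the sequence backwards. A vector $\leq0$ is covered by the empty sum. If $z-w$ is covered, add $w$ to the sum to cover $z$. If $\lceil z/2\rceil$ is covered, double the sum to cover $z$.

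($\Rightarrow$) Let $r\leq\sum_w x_w w$ with integers $x_w\geq0$. We use induction on $\sum_w x_w$. If this is $0$, then $r\leq0$ already. Otherwise subtract, one after another, those $w$ for which $x_w$ is odd. No element of $W$ is subtracted twice, so the norm stays at most $2B$. We reach a vector $r'\leq2\sum_w\lfloor x_w/2\rfloor w$, and we halve it. Since $B$ and $\sum_w\lfloor x_w/2\rfloor w$ are integral,
\[
\big\|\lceil r'/2\rceil\big\|\leq B
\qquad\text{and}\qquad
\lceil r'/2\rceil\leq\sum_w\lfloor x_w/2\rfloor\,w .
\]
As $\sum_w\lfloor x_w/2\rfloor<\sum_w x_w$, the induction hypothesis applies to $\lceil r'/2\rceil$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $M$ be $1$ plus the sum of the absolute values of all the $C_{kj}$, $A_{kj}$ and $b_j$, and let $B:=2^nM$. Demands and contributions have norm at most $M$, and $|W_t|\leq2^n$. So Lemma~\ref{lem:halving} applies to $W_t$, $d_t$ and $B$. The algorithm guesses a word $t\in\{0,1\}^n$ ending in $1$, runs the following nondeterministic procedure, and accepts if it returns.

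\begin{center}
\fbox{\begin{tabular}{l}
\textbf{procedure} $\Realize(t)$\\
\quad\textbf{if} $|t|\leq m$ \textbf{then return}\\
\quad$r:=d_t$\\
\quad\textbf{while} $r$ has a positive coordinate \textbf{do}\\
\qquad\textbf{either} guess $s\in\{0,1\}^{|t|-1}$; call $\Realize(s)$; $r:=r-w_t(s)$\\
\qquad\textbf{or} $r:=\lceil r/2\rceil$\\
\qquad\textbf{if} $\|r\|>2B$ \textbf{then} reject the whole run\\
\quad\textbf{return}
\end{tabular}}
\end{center}

We show by induction on the length $|t|$ that $\Realize(t)$ can return iff $t$ is realizable. This is clear if $|t|\leq m$. Otherwise, by the induction hypothesis, the vectors that the loop can subtract are exactly those of $W_t$. By Lemma~\ref{lem:halving}, the call can return iff $W_t$ covers $d_t$. By Lemma~\ref{lem:types}, this holds iff $t$ is realizable. So the algorithm has an accepting run iff $\phi$ is satisfiable.

In any run, at most $n+1$ calls are active at once. Each stores $t$, $s$ and a vector $r$ of norm at most $2B+M$. The stack therefore takes $O(n^2\log B)$ bits, which is polynomial in $|\phi|$ by Lemma~\ref{lem:form}. The vectors $d_t$ and $w_t(s)$ are computed in polynomial time when needed. Savitch's theorem~\cite{savitch} completes the proof.
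\end{proof}

Propositions~\ref{prop:hard} and~\ref{prop:upper} together give the main result.

\begin{theorem}\label{thm:main}
Satisfiability in $\Ks$ is \PSPACE-complete. This holds with constants in binary, whether formulas are given as trees, as DAGs sharing only formula nodes, or as arbitrary DAGs.
\end{theorem}

\section{Complexity of Reasoning about GNNs}\label{sec:reasoning}

Given a GNN $\gnn$ and a formula $\phi$, the four problems of \cite{nunn} ask whether
\[
\textsf{(P1)}\ \sem\gnn=\sem\phi,\qquad
\textsf{(P2)}\ \sem\gnn\subseteq\sem\phi,\qquad
\textsf{(P3)}\ \sem\phi\subseteq\sem\gnn,\qquad
\textsf{(P4)}\ \sem\phi\cap\sem\gnn\neq\emptyset .
\]
Their complexity follows as in that paper.

\begin{corollary}\label{cor:gnn}
Each of \textsf{\upshape P1}--\textsf{\upshape P4} is \PSPACE-complete.
\end{corollary}

\begin{proof}
We use Theorems~\ref{thm:tologic} and~\ref{thm:main}, and the closure of \PSPACE{} under complement. The first three problems ask for the unsatisfiability of $\neg(\phi_\gnn\leftrightarrow\phi)$, of $\phi_\gnn\land\neg\phi$ and of $\phi\land\neg\phi_\gnn$, respectively. The fourth asks for the satisfiability of $\phi\land\phi_\gnn$. This gives membership.

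For hardness, fix GNNs $\gnn_\top$ and $\gnn_\bot$ accepting everything and nothing. Each of the conditions $\sem{\gnn_\bot}=\sem\phi$, $\sem{\gnn_\top}\subseteq\sem{\neg\phi}$, $\sem\phi\subseteq\sem{\gnn_\bot}$ and $\sem\phi\cap\sem{\gnn_\top}=\emptyset$ says that $\phi$ is unsatisfiable.
\end{proof}

\section{Related Work}\label{sec:related}

Apart from the sharing of expressions, the theorems above are due to Nunn et al.~\cite{nunn}. They obtain the upper bound by turning the DAG into a tree with fresh propositions, simulating each $1_\phi$ by an extra successor, and invoking the \PSPACE{} bound of Demri and Lugiez~\cite{demri} for modal logic with Presburger constraints. We need neither reduction: a word $t$ has one bit per formula node, and the terms $1_\phi$ become constants once $t$ is fixed.

The theorem of Demri and Lugiez rests on an exponential bound on branching. Schr\"oder and Pattinson~\cite{shallow} rederive the \PSPACE{} bound for Presburger modal logic from estimates on the size of solutions of integer programs; see~\cite{papadimitriou} for such estimates. The most direct treatment of $\Ks$ that we know is in Schwarzentruber's lecture notes~\cite{notes}. It combines a tableau with quantifier-free Boolean algebra with Presburger arithmetic. That route needs a polynomial bound on the number of nonempty Venn regions~\cite{eisenbrand,kuncak}, as well as small solutions of the resulting integer program. Lemma~\ref{lem:halving} takes the place of all these estimates.

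Independently of \cite{nunn}, Benedikt et al.~\cite{benedikt} proved \PSPACE-completeness of satisfiability for local GNNs with truncated ReLU. They too bound the branching of a tree model and then explore it. Their result also covers rational parameters and aggregation over predecessors, which we do not treat.

The ingredients of our algorithm are known. Depth-first exploration of a model is due to Ladner~\cite{ladner}. Tobies~\cite{tobies} handles graded modal logic by checking successors one at a time and retaining only counters. Ghosh and Schwarzentruber~\cite{ghosh} use that scheme for $\Ks$ when the branching factor is part of the input. The halving move comes from the automata for linear constraints of B\"uchi~\cite{buchi} and of Boudet and Comon~\cite{boudet}; see also~\cite{wolper}. Lemma~\ref{lem:halving} is in essence the nonemptiness test for such an automaton. Here a single letter of the automaton has exponentially many bits, one for each type of successor, so we read it bit by bit and justify each nonzero bit by a recursive call. We are not aware of an earlier proof of the \PSPACE{} bound along these lines.

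\section{Conclusion and Outlook}\label{sec:conclusion}

Adding a halving move to the usual recursive algorithm lets it decide satisfiability in $\Ks$ in polynomial space, without knowing how many successors a vertex needs. In exchange, the proof does not yield the exponential bound on branching that earlier proofs establish along the way. That bound is not part of Theorem~\ref{thm:main}, but it is useful when one wants to output a small model.

The class of graphs enters the upper bound through Fact~\ref{fact:root}, which lets us copy successors freely. It would be interesting to see which restricted classes of graphs, and which other aggregation functions, admit an equally short argument.

\begin{thebibliography}{99}

\bibitem{barcelo}
P.~Barcel\'o, E.~V. Kostylev, M.~Monet, J.~P\'erez, J.~L. Reutter and J.~P. Silva.
The logical expressiveness of graph neural networks. In \emph{ICLR}, 2020.

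\bibitem{benedikt}
M.~Benedikt, C.-H. Lu, B.~Motik and T.~Tan.
Decidability of graph neural networks via logical characterizations. In \emph{ICALP}, 2024. Extended version by Benedikt, Lu and Tan: arXiv:2404.18151.

\bibitem{boudet}
A.~Boudet and H.~Comon.
Diophantine equations, Presburger arithmetic and finite automata. In \emph{CAAP}, 1996.

\bibitem{buchi}
J.~R. B\"uchi.
Weak second-order arithmetic and finite automata. \emph{Z. Math. Logik Grundlagen Math.}, 6, 1960.

\bibitem{demri}
S.~Demri and D.~Lugiez.
Complexity of modal logics with Presburger constraints. \emph{J. Applied Logic}, 8(3), 2010.

\bibitem{eisenbrand}
F.~Eisenbrand and G.~Shmonin.
Carath\'eodory bounds for integer cones. \emph{Oper. Res. Lett.}, 34(5), 2006.

\bibitem{ghosh}
A.~Ghosh and F.~Schwarzentruber.
On counting graphs for modal logic with counting. arXiv:2610.26187, 2026.

\bibitem{kuncak}
V.~Kuncak and M.~Rinard.
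Towards efficient satisfiability checking for Boolean algebra with Presburger arithmetic. In \emph{CADE}, 2007.

\bibitem{ladner}
R.~E. Ladner.
The computational complexity of provability in systems of modal propositional logic. \emph{SIAM J. Comput.}, 6(3), 1977.

\bibitem{nunn}
P.~Nunn, M.~S\"alzer, F.~Schwarzentruber and N.~Troquard.
A logic for reasoning about aggregate-combine graph neural networks. In \emph{IJCAI}, 2024. arXiv:2405.00205.

\bibitem{papadimitriou}
C.~H. Papadimitriou.
On the complexity of integer programming. \emph{J. ACM}, 28(4), 1981.

\bibitem{savitch}
W.~J. Savitch.
Relationships between nondeterministic and deterministic tape complexities. \emph{J. Comput. Syst. Sci.}, 4(2), 1970.

\bibitem{shallow}
L.~Schr\"oder and D.~Pattinson.
Shallow models for non-iterative modal logics. arXiv:0802.0116, 2008.

\bibitem{notes}
F.~Schwarzentruber.
Lecture notes on verifying graph neural networks. arXiv:2510.11617, 2025.

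\bibitem{stockmeyer}
L.~J. Stockmeyer and A.~R. Meyer.
Word problems requiring exponential time. In \emph{STOC}, 1973.

\bibitem{tobies}
S.~Tobies.
PSPACE reasoning for graded modal logics. \emph{J. Logic Comput.}, 11(1), 2001.

\bibitem{wolper}
P.~Wolper and B.~Boigelot.
On the construction of automata from linear arithmetic constraints. In \emph{TACAS}, 2000.

\end{thebibliography}

\end{document}
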